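\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\cC}{\mathcal{C}}
\begin{document}

\title{Traffic Light Queues and the Price of Lost Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One light serves $K$ lines of cars, and every change of green wastes $r\geq1$ time steps. Arrivals are independent, bounded and below capacity. We study the least expected maximum line length, over $n$ steps, that any adaptive controller can achieve. It equals $(\log n)/\gamma$, for an explicit $\gamma$, plus a correction. When the lines share an arrival law, the correction is bounded, or of order $\log\log n$, or of order $\sqrt{\log n}$, and we determine which. For general laws with a unique bottleneck set, under one nondegeneracy condition, we find the optimum to within a bounded number of cars. For two Bernoulli($p$) lines with $p<q=1-p$, it is $(\log n+4r\log\log n)/(4\log(q/p))+O(1)$.
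\end{abstract}

How short can a traffic light keep its longest line? Fix integers $K\geq2$ and $r\geq1$. At time $t=1,2,\ldots$, a number $\xi_i(t)\in\{0,\ldots,B\}$ of cars joins line $i$, for $1\le i\le K$. These variables are independent, their law depends only on $i$, and
\[
\EE\xi_i>0,\qquad \EE\xi_1+\cdots+\EE\xi_K<1.
\]
The signal $g(t)$ is $i$ (green for line $i$ alone) or $0$ (red for everyone). Greens for different lines must be separated by at least $r$ red steps. Starting from $Q(0)=0$, define
\[
Q_i(t)=\max\left\{Q_i(t-1)+\xi_i(t)-1_{\{g(t)=i\}},\,0\right\},\qquad
M_n=\max_{t\le n}\max_i Q_i(t).
\]
A \emph{controller} chooses $g(t)$ from what has happened before time $t$. It may randomize, and it knows $n$ and the arrival laws. Our subject is
\[
M_n^*=\inf_{\text{controllers}}\EE M_n .
\]

Finch \cite{Fi} and Finch \& Louchard \cite{FL} studied the maximum for a fixed-cycle light with Bernoulli($p$) arrivals. The clumping heuristic \cite{Al} places it near $\log n/(2\log(q/p))$. Note 5 of \cite{FL} asks about a light that responds to two crossing lines. We optimize over all responsive lights.

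Without lost time, the best exponential rate of overflow is understood, and rules of longest-queue-first type achieve it; see \cite{BPT,DLW,LV}, and \cite{SR} for delays. The constant $\gamma$ below belongs to that theory. Finite-horizon peaks in general networks, again without lost time, are bounded up to constant factors in \cite{LTX}. With lost time, optimal control has been studied for holding costs and total work \cite{HR,LNT,RW}. Under particular polling rules, tails can carry power-law factors \cite{CW,Du}, and rare or overloaded paths spiral outward \cite{FM,FFZ}. We know of no earlier determination of the second-order term of $M_n^*$. Our use of exponential tilting and ladder epochs is classical \cite{Ig}.

Two Bernoulli($p$) lines show informally what to expect. In the likeliest burst that fills both lines to level $b$, each receives cars at rate $q$. Near the state $(0,0)$, the light must change whenever the green line runs out, and the total grows by a factor $q/p$ between changes. Near $(b,b)$, it must change whenever the red line is about to pass $b$, and the free space shrinks by the same factor. This makes $2\log_{q/p}b$ changes. Each one spares the burst $r$ cars, which multiplies its probability by $(q/p)^{2r}$. Overflows should therefore occur at rate $b^{4r}(p/q)^{4b}$. We shall prove that indeed
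\begin{equation}\label{two}
M_n^*=\frac{\log n+4r\log\log n}{4\log(q/p)}+O(1),
\end{equation}
asymptotically half the fixed-cycle figure.

In general, different sets of lines compete to cause the overflow. The letter $R$ denotes a nonempty set of lines, and $x_R=\sum_{i\in R}x_i$ for a vector $x$. Let $\Lambda_i(\alpha)=\log\EE e^{\alpha\xi_i}$ and $\Lambda_R=\sum_{i\in R}\Lambda_i$. Let $\theta_R$ be the positive root of $\Lambda_R(\alpha)=\alpha$. The root exists unless $R=\{i\}$ and $\xi_i\le1$, in which case we put $\theta_R=\infty$. Define
\[
\gamma=\min_R|R|\,\theta_R,\qquad \Delta_n=M_n^*-\frac{\log n}{\gamma},
\]
and call each minimizing set a \emph{bottleneck}. Positive constants $c,C$ may depend on $K$, $r$ and the arrival laws, and $\asymp$ means equality up to such constants.

\begin{theorem}
As $n\to\infty$:
\begin{itemize}
\item[(a)] In all cases, $-C\le\Delta_n\le C\sqrt{\log n}$.
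\item[(b)] If every bottleneck is a single line, then $\Delta_n=O(1)$.
\item[(c)] If no bottleneck contains another, and some bottleneck has at least two lines, then $\Delta_n\asymp\log\log n$.
\item[(d)] If one bottleneck contains another, and all lines have the same arrival law, then $\Delta_n\asymp\sqrt{\log n}$.
\end{itemize}
\end{theorem}

For a common arrival law, (b), (c) and (d) exhaust the possibilities. All three occur already for two lines with binomial arrivals (Section 4.3).

To identify the coefficient of $\log\log n$, take a bottleneck $S$ and put $k=|S|$, $\theta=\theta_S$. The tilted law $\Pt$ multiplies $\PP\{\xi_i=m\}$ by $e^{\theta m-\Lambda_i(\theta)}$ for $i\in S$ and leaves the other lines alone. Let $a_i$ be the mean of $\xi_i$ under $\Pt$, and set
\[
\delta=a_S-1>0,\qquad \beta_R=\theta/\theta_R,\qquad f_R(x)=x_R-\beta_Rx_S .
\]
For $j\in S$ let $v_j=(a_i-1_{\{i=j\}})_{i\in S}$. A \emph{zigzag} is a continuous, piecewise linear path $X$ in $\mathbb{R}^S$, with velocities among the $v_j$ and with $X_S(t)=\delta t$. A change of velocity is a \emph{turn}. Consider the cones
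\[
\cC_0=\{x:x_i\geq0\text{ for }i\in S\},\qquad
\cC_1=\{x\in\cC_0:f_R(x)\geq0\text{ for }R\subsetneq S\}.
\]
Let $N_m(T)$ be the least number of turns of a zigzag that stays in $\cC_m$ for $1\le t\le T$, and let $\nu_m=\lim_{T\to\infty}N_m(T)/\log T$.

\begin{theorem}
Suppose that $S$ is the only bottleneck and that $a_i\neq1$ for $i\in S$. Then the limits $\nu_0,\nu_1$ exist and, with $\kappa=r\theta(\nu_0+\nu_1)$,
\[
M_n^*=\frac{\log n+\kappa\log\log n}{\gamma}+O(1).
\]
Moreover, for all large $b$ and all $n\geq Cb$,
\[
\inf_{\rm controllers}\PP\{M_n>b\}\asymp\min\left\{1,\;n\,b^{\kappa}e^{-\gamma b}\right\}.
\]
\end{theorem}

Section 4.3 shows that $\kappa=4r$ for any two Bernoulli lines, equal or not. It also shows that $\kappa=2Kr$ for $K$ Bernoulli($p$) lines when $p$ is close enough to $1/K$.

Both theorems reduce to bounds on a clump rate. Given an integer level $b$, let $y_i=b-Q_i$ be the free space in line $i$; an \emph{overflow} occurs when some $y_i<0$. Consider a rate $\lambda_b=e^{-\gamma b+\psi(b)}$, where $\psi(b)$ is a nonnegative multiple of $\log b$ or of $\sqrt b$. Call $\lambda_b$ \emph{unavoidable} if, for large $b$ and $n$, every controller has
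\[
\PP\{M_n\le b\}\le\exp(-cn\lambda_b)+e^{-cn}.
\]
Call $\lambda_b$ \emph{attainable} if there is an integer $H$ such that, for large $b$ and all $n\ge1$, the probability of overflow within $n$ steps can be made
\begin{itemize}
\item at most $Cn\lambda_b$, starting from the empty state;
\item at most $\frac14+Cn\lambda_b$, starting from any state with all $y_i\geq H$.
\end{itemize}

Put $b_n=[\log n+\psi(\gamma^{-1}\log n)]/\gamma$. Then $n\lambda_{b_n}\asymp1$, and $\lambda_{b+1}/\lambda_b\to e^{-\gamma}$. If $\lambda_b$ is unavoidable, then $\sum_{b<b_n}\PP\{M_n\le b\}=O(1)$, hence $M_n^*\geq b_n-C$. If $\lambda_b$ is attainable, start at a level $b_n+O(1)$ beyond which $Cn\lambda_b\le\frac14$, and raise the level by $H+B$ after each overflow. Each level in turn is exceeded with conditional probability at most $\frac12$, hence $M_n^*\le b_n+C$. The second assertion of Theorem 2 follows directly once $b^\kappa e^{-\gamma b}$ has both properties.

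\section{Traffic Light: Arbitrary Bottlenecks}

Define
\[
V(y)=\min\{\theta_R\,y_R:\theta_R<\infty\},
\]
so that $V(b,\ldots,b)=\gamma b$. We shall see that $e^{-V(y)}$ is roughly the least risk of overflow from a state with free space $y$.

\subsection{Controller}

\begin{lemma}\label{rescue}
Consider any initial state. Let $0<w_i\le y_i(0)$ for all $i$, let $V=V(w)$, and suppose that $\Theta=\max\{1,V/\min_iw_i\}$ is at most $\sqrt V/2$. There is a controller that runs for at least one step, almost surely stops with all lines shorter than $C\sqrt V$, and overflows before stopping with probability at most
\[
\exp\left(-V+C\Theta\sqrt V\right).
\]
\end{lemma}

\begin{proof}
Let $\theta_*=\theta_{\{1,\ldots,K\}}$, the smallest $\theta_R$. Replacing $w_i$ by $\min\{w_i,V/\theta_*\}$ leaves $V$ unchanged and gives $\theta_*\le V/w_i\le C\Theta$. Put
\[
\varepsilon=\Theta/\sqrt V,\qquad \alpha_R=(1-\varepsilon)V/w_R .
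\]
The convex function $\Lambda_R(\alpha)-\alpha$ is nonpositive at $V/w_R$, and is at most $-c$ at the point $\theta_*/(2K)\le\alpha_R$. Hence
\[
\Lambda_R(\alpha_R)-\alpha_R\le-c\varepsilon .
\]
A stage consists of $r$ red steps followed by $D=\lceil C_1\sqrt V\rceil$ green steps for one line, with $C_1$ large. Let $j$ minimize $y_j/w_j$ at the start of the stage. If $Q_j\geq D$, serve $j$; otherwise serve the longest line. Stop after the first stage that ends with all lines shorter than $D$. Every stage, except possibly the first, removes $D$ cars and brings at most $D-1$ on average. The expected number of stages is therefore at most $Cb$.

Define
\[
F=\sum_RF_R,\qquad F_R=\exp\left(|R|L-\alpha_Ry_R\right),
\]
where $L=C_2\Theta D$ is so large that no $F_R$ can grow by more than a factor $e^L/2$ in a stage. Primes denote values at the end of the stage.

Suppose that $Q_j\geq D$. If $j\in R$, then
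\[
\EE F_R'\le F_R\exp(-c\varepsilon D+r\alpha_R)\le F_R/2
\]
by the choice of $C_1$. If $j\notin R$, adding $j$ to $R$ does not increase $y_R/w_R$. Hence $F_R\le e^{-L}F_{R\cup\{j\}}$ and $F_R'\le F_{R\cup\{j\}}/2$. Summing over $R$ gives $\EE F'\le F$.

Suppose that $Q_j<D$. Then $y_R/w_R>(b-D)/w_j$ for every $R$. With $\bar w=\max_iw_i$, we obtain
\[
F'\le\exp\left(-(1-\varepsilon)Vb/\bar w+C\Theta D\right).
\]
Initially $F\le\exp(-(1-\varepsilon)V+C\Theta D)$. A stage containing an overflow ends with some $y_i<D$, hence with $F\geq e^{-C\Theta D}$. By optional stopping, the overflow probability is at most
\[
e^{C\Theta D}\left[e^{-(1-\varepsilon)V}+Cb\,e^{-(1-\varepsilon)Vb/\bar w}\right].
\]
Because $b\geq\bar w$ and $(1-\varepsilon)V\geq1$, the last term is at most $C\bar we^{-(1-\varepsilon)V}$. Finally $\bar w\le CV$ and $\varepsilon V=\Theta\sqrt V$.
\end{proof}

We call a run of this controller a \emph{rescue}. If all $y_i\geq H$, a rescue with $w_i=H$ fails with probability at most $\frac14$, for large $H$. It leaves all lines shorter than $C\sqrt b$. From such a state, repeat rescues with $w_i=b-C\sqrt b$. At most $n$ of them begin within $n$ steps. Thus $e^{-\gamma b+C\sqrt b}$ is attainable, which proves the upper bound in Theorem 1(a).

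\subsection{Clump Rate}

Fix a bottleneck $S$ and allow any initial state. Let $A(t)$ be the vector of arrivals up to time $t$, and put
\[
Z_t=A_S(t)-t,\qquad J_t=Q_S(0)+\#\{\text{steps up to }t\text{ in which no car leaves }S\}.
\]
Then $Q_S(t)=Z_t+J_t$, and the likelihood ratio $d\PP/d\Pt$ up to time $t$ is $e^{-\theta Z_t}$. Under $\Pt$ the walk $Z$ has drift $\delta$, so $p_0=\Pt\{Z_t\geq0\text{ for all }t\}$ is positive.

Given a budget $\bar J=\bar J(b)\in[0,b/2]$, let $T$ be the first time that $Z_t\geq kb-\bar J$. Note that
\begin{equation}\label{T}
T\geq\frac{b}{2KB},\qquad y_S(T)\le\bar J-J_T .
\end{equation}
Say that the controller \emph{holds} if, for all $t\le T$ and all $R\subsetneq S$,
\begin{equation}\label{hold}
y(t)\geq0,\qquad J_t<\bar J,\qquad f_R(y(t))\geq-(\bar J-J_t).
\end{equation}

\begin{lemma}\label{trial}
Suppose that, for each large $b$, there is an event of $\Pt$-probability at least $1-p_0/2$ on which no controller holds, whatever the initial state. Then $e^{-\gamma b+\theta\bar J}$ is unavoidable.
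\end{lemma}

\begin{proof}
Let $\theta_R<\infty$ and $y\geq0$. Tilting the lines of $R$ by $\theta_R$ gives the walk $A_R(t)-t$ positive drift, and its steps are bounded. Under $\PP$, it therefore exceeds $y_R$ before becoming negative with probability at least $ce^{-\theta_Ry_R}$. This forces an overflow under any controller. The best choice of $R$ gives probability at least $ce^{-V(y)}$.

Let $\sigma$ be the first time at which there is an overflow or
\[
\theta Z_t+V(y(t))\le\theta(kb-\bar J).
\]
We have $kb-\bar J-Z_t=y_S-(\bar J-J_t)$. If $\sigma>T$, it follows that
\[
y_R>\beta_R\left[y_S-(\bar J-J_t)\right]\qquad(t\le T,\ \theta_R<\infty).
\]
Taking $R=S$, and then $R\subsetneq S$ (for which $\beta_R\le1$), yields \eqref{hold}; when $\theta_R=\infty$, use $y\geq0$. Hence the event that $\sigma\le T$ and $Z\geq0$ on $[0,\sigma]$ has $\Pt$-probability at least $p_0/2$.

On this event, either there is an overflow at $\sigma$, with $Z_\sigma\le kb-\bar J+KB$, or we apply the first paragraph from time $\sigma$. Changing measure, an overflow occurs with $\PP$-probability at least $ce^{-\theta(kb-\bar J)}$ before the walk $\sum_iA_i(t)-t$ becomes negative.

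Now cut time at the strict descending ladder epochs of this last walk. The bound applies to each piece, conditionally on the past. The lengths of the pieces are independent and identically distributed, with exponential tails. At least $cn$ pieces are thus complete by time $n$, except with probability $e^{-cn}$.
\end{proof}

No controller holds when $\bar J=0$. This completes Theorem 1(a).

\section{Traffic Light: Nested Bottlenecks}

Assume a common arrival law, and bottlenecks of sizes $k'<k$. Take $|S|=k$. Every $k'$-element subset $R$ of $S$ has $\beta_R=k'/k$, and the corresponding functions $f_R$ sum to zero. If the controller holds, then \eqref{hold} gives
\begin{equation}\label{thin}
|f_R(y(t))|\le C\bar J\qquad(t\le T)
\end{equation}
for all these $R$.

Put $\bar J=c_1\sqrt b$ and $m=\lceil C_1\bar J\rceil$. By \eqref{T}, the first $\lfloor b/(2KBm)\rfloor$ blocks of $m$ steps end by time $T$. By Hoeffding's inequality, with $\Pt$-probability tending to $1$, the arrivals to each line in each of these blocks are within $b^{1/3}$ of their mean.

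Suppose that, during one block, all departures from $S$ come from a single line $j$. Choose $R\ni j$. Since $f_R(a)=0$, the value of $f_R(y)$ changes by at least $(m-\bar J)/k-Cb^{1/3}$. This contradicts \eqref{thin} if $C_1$ is large. Every block thus contains a change of green, hence
\[
\bar J>r\left\lfloor\frac{b}{2KBm}\right\rfloor ,
\]
which is false for small $c_1$. By Lemma \ref{trial}, the rate $e^{-\gamma b+c\sqrt b}$ is unavoidable. Together with (a), this proves Theorem 1(d).

\section{Traffic Light: Unnested Bottlenecks}

From now on, no bottleneck contains another.

\subsection{Controller}

Choose $\eta>0$ so that $K\eta\le\gamma/2$, and so that $\gamma+K\eta<|R|\theta_R$ unless $R$ is a bottleneck. Let
\[
\eta_R=\begin{cases}0&\text{if $R$ is a bottleneck,}\\ \eta(|R|-K)&\text{if $R$ is a proper subset of a bottleneck,}\\ \eta|R|&\text{otherwise.}\end{cases}
\]
Because bottlenecks are unnested, enlarging $R$ increases $\eta_R$ by at least $\eta$. Put $\varphi(u)=\min\{u,b-u\}$ and
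\[
F=\sum_RF_R,\qquad F_R=\exp\left[\gamma\frac{Q_R}{|R|}+\eta_R\,\varphi\!\left(\frac{Q_R}{|R|}\right)\right],\qquad \ell=\log F>1.
\]
Let $j$ be a longest line and $d=\varphi(Q_j)$. Then $|\ell-\gamma Q_j|\le\gamma d/2+K$. For large $d$, therefore,
\begin{equation}\label{ell}
\ell\asymp Q_j,\qquad \gamma b-\ell\asymp b-Q_j .
\end{equation}
If $j\notin R$, let $u\le u'$ be the average line lengths in $R$ and $R\cup\{j\}$. Since $Q_j-u'\le K(u'-u)$,
\begin{equation}\label{gain}
\log\frac{F_{R\cup\{j\}}}{F_R}\geq\eta\,\varphi(u')+\frac\gamma2(u'-u)\geq\eta d .
\end{equation}

The controller works in stages, using a large constant $d_0$. If $Q_j<d_0$, it shows red for one step. If $b-Q_j<d_0$, it gives up, and we count this as an overflow. Otherwise it serves $j$ for $\lfloor c_1d\rfloor$ steps, after $r$ red steps unless $j$ is already green. Take $c_1$ so small that no line moves by more than $d/2$ in such a stage, and no $F_R$ grows by more than a factor $e^{\eta d/2}$. No true overflow can then precede giving up.

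Consider a stage with $d\geq d_0$. There are three kinds of term.
\begin{itemize}
\item If $j\notin R$, then $F_R'\le e^{-\eta d/2}F$ by \eqref{gain}.
\item If $j\in R$ and $R$ is not a bottleneck, then $F_R'/F_R\le\sum_\pm e^{\alpha_\pm(Q_R'-Q_R)}$, where $\alpha_\pm=(\gamma\pm K\eta)/|R|$ lie in $(0,\theta_R)$. Hence $\EE F_R'\le Ce^{-cd}F_R$.
\item If $j\in R$ and $R$ is a bottleneck, then $\EE F_R'$ equals $e^{r\theta_R}F_R$, or $F_R$ if there are no red steps. Also $\EE\sqrt{F_R'}\le Ce^{-cd}\sqrt{F_R}$.
\end{itemize}
Thus $\EE F'\le CF$ and $\EE\sqrt{F'}\le Ce^{-2c_2d}\sqrt F$ for some $c_2>0$. For the event $E=\{\ell'>\ell+2c_2d\}$, we deduce
\begin{equation}\label{notE}
\EE[F';E^c]\le Ce^{-c_2d}F .
\end{equation}

Let $h(\ell)=(\gamma b-\ell)/\ell$ and $G=Fh(\ell)^m$. By \eqref{ell}, we have $h(\ell')\le Ch(\ell)$ always, and $h(\ell')\le(1-c)h(\ell)$ on $E$. Hence
\[
\EE G'\le\left[C(1-c)^m+C^{m+1}e^{-c_2d}\right]G\le G,
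\]
provided that first $m$, and then $d_0$, is large. A stage with $Q_j<d_0$ ends with $G\le Cb^m$. On giving up, $G\geq ce^{\gamma b}b^{-m}$. The probability of giving up within $n$ stages is therefore at most
\[
Ce^{-s}s^m(1+s)^m+Cnb^{2m}e^{-\gamma b},
\]
where $s$ is the initial value of $\gamma b-\ell$. If all $y_i\geq H$, then $s\geq\gamma H/2-K$. So $b^{2m}e^{-\gamma b}$ is attainable, which is the upper bound in Theorem 1(c).

If every bottleneck is a single line, use instead
\[
h(\ell)=2+\frac1\ell-\frac1{\gamma b-\ell}\in[1,3],\qquad G=\chi Fh(\ell).
\]
Here $\chi=1$ if the line that is now green is strictly the longest, and $\chi=e^{r\gamma}$ otherwise. On $E$ we have $h(\ell')\le h(\ell)-c/d$. If the stage ends with $Q_i'\geq Q_j'$ for some $i\neq j$, then $F'_{\{j\}}\le F'_{\{i,j\}}$. In every case, then,
\[
G'\le\left(h(\ell)-\frac cd\right)F'_{\{j\}}+C\sum_{R\neq\{j\}}F_R'+CF'1_{E^c}.
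\]
By the three estimates above and \eqref{notE},
\[
\EE G'\le\left(h(\ell)-\frac cd\right)\chi F+Ce^{-cd}F\le G
\]
for $d\geq d_0$. Arguing as before, $e^{-\gamma b}$ is attainable. This proves Theorem 1(b).

\subsection{Zigzags}

Fix a bottleneck $S$, and let $R\neq S$ have $\theta_R<\infty$. Compare each strictly convex $\Lambda_i$, at the point $\theta_R1_{\{i\in R\}}$, with its tangent at $\theta1_{\{i\in S\}}$. Summing gives $\theta_R>\theta+\theta_Ra_R-\theta a_S$, equivalently
\begin{equation}\label{convex}
a_R-1<\beta_R\,\delta .
\end{equation}
This is also true when $\theta_R=\infty$. Since $\beta_R\le|R|/k$, the choices $R=S\setminus\{i\}$ and $R=S\cup\{i\}$ give (with $\beta_\emptyset=0$)
\begin{equation}\label{rates}
a_i>(1-\beta_{S\setminus\{i\}})\,\delta\geq\frac\delta k\quad(i\in S),\qquad a_i<\frac\delta k\quad(i\notin S).
\end{equation}
The $v_j$ form a basis of $\mathbb{R}^S$ because $\delta\neq0$. The diagonal vector
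\[
v_*=\left(\frac\delta k,\ldots,\frac\delta k\right)=\sum_{j\in S}\left(a_j-\frac\delta k\right)v_j
\]
has positive coefficients in this basis, as does every vector close to it in direction.

Let $\cC$ be $\cC_1$, or else $\cC_0$ under the assumption that $a_i\neq1$ for $i\in S$. Its \emph{walls} are the functions $f_R$ with $R\subsetneq S$ in the first case, and the coordinates in the second. Every wall $f$ has $f(v_*)>0$, since no proper subset of $S$ is a bottleneck. Also $f(v_j)\neq0$: indeed $f_R(v_j)<0$ for $j\in R$ by \eqref{convex}, and $f_R(v_j)>0$ for $j\notin R$ by \eqref{rates}. The \emph{depth} of a point $x$ with $x_S=\delta t>0$ is $\min_ff(x)/t$. We use two elementary facts. (When $k=1$ there are no turns, and everything in this subsection is trivial.)

\medskip\noindent\emph{Joining.} Suppose that $x,x'$ have depth at least $\varepsilon$, that $x'_S\le\Gamma x_S$, and that $x'-x$ is a nonnegative combination of the $v_j$. Cycling through the $v_j$ in short pieces joins $x$ to $x'$ by a zigzag close to the segment. It has depth at least $\varepsilon/2$, and the number of turns is bounded in terms of $\varepsilon$ and $\Gamma$.

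\medskip\noindent\emph{Leaving the walls.} If a zigzag has at most $m$ turns in $[t/2,t]$, then on at least half of that interval, $|f(X)|\geq ct/(m+1)$ for all walls $f$. This is because $f(X)$ has at most $m+1$ linear pieces, with slopes bounded away from zero.

\begin{lemma}\label{turns}
The least number of turns in $\cC$ satisfies $N(T)=\nu\log T+O(1)$, with $\nu$ finite.
\end{lemma}

\begin{proof}
Cutting and rescaling shows that $N(TT')\geq N(T)+N(T')$. It suffices to prove that $N(TT')\le N(T)+N(T')+C$; applying both inequalities to powers of $T$ then gives $N(T)\le\nu\log T\le N(T)+C$.

Join $v_*$ to $2v_*$ within $\cC$, using fewer than $n_0$ turns. Let $X$ be optimal on $[1,T]$. Examine $[T/2,T]$, $[T/4,T/2],\ldots$ in order, and discard these intervals as long as they contain more than $n_0$ turns. Say that $l$ are discarded. The next interval contains a time $t\geq T/2^{l+1}$ at which $X$ has depth at least $c$. Keep $X$ up to time $t$, and join $X(t)$ to $\Gamma tv_*$ for a large constant $\Gamma$. (If no full interval remains, just start at $v_*$.) Now double $l+1$ times along the diagonal, reaching $t'v_*$ with $t'\geq T$. So far we have used at most $N(T)+C$ turns.

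Let $Y$ be optimal on $[1,T']$. Join $t'v_*$ to $t'(Y(1)+\Gamma v_*)$, and then follow $t'(Y(s)+\Gamma v_*)$ for $1\le s\le T'$. The result stays in $\cC$ and lasts beyond time $TT'$.
\end{proof}

It follows that an optimal zigzag has at most $\nu\log(t'/t)+C$ turns in any subinterval $[t,t']$: subtract the turns needed before $t$ and after $t'$. Note also that $\nu_1>0$ when $k\geq2$. Along $v_j$ the wall $f_{\{j\}}$ decreases at a fixed rate, so a piece starting at time $t$ must end by time $Ct$.

The next lemma moves a zigzag away from the walls without adding any turns. It is the reason for the $O(1)$ accuracy of Theorem 2.

\begin{lemma}\label{margin}
Let $X$ be a zigzag on $[t_0,t_1]$, where $t_0\geq1$. Suppose that, for every $t$, it has at most $C_1t^{0.01}$ turns before $t$, and $f(X(t))\geq-C_1t^{2/3}$ for all walls. Then there are a zigzag $\hat X$ and a continuous increasing map $t\mapsto\hat t\in[t,2t]$, carrying the turns of $X$ to those of $\hat X$, such that
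\[
f(\hat X(\hat t))\geq ct^{0.98}\qquad\text{for all walls and all }t\geq\max\{2t_0,C\}.
\]
Here $c$ and $C$ may depend on $C_1$.
\end{lemma}

\begin{proof}
Let $\omega(t)=1+t^{-0.01}$, and stretch time by the factor $\omega$:
\[
\hat t=\omega(t_0)t_0+\int_{t_0}^t\omega(s)\,ds,\qquad
\hat X(\hat t)=\omega(t_0)X(t_0)+\int_{t_0}^t\omega(s)\,dX(s).
\]
This is a zigzag with the same sequence of velocities. Integrating by parts,
\[
f(\hat X(\hat t))=\omega(t)f(X(t))+\frac1{100}\int_{t_0}^ts^{-1.01}f(X(s))\,ds .
\]
On half of $[t/2,t]$ we have $|f(X)|\geq ct^{0.99}$, and for large $t$ the sign there must be positive. This part contributes at least $ct^{0.98}$. The negative contributions total $O(t^{2/3})$.
\end{proof}

Apply this to an optimal zigzag on $[t_0/4,t_1]$. For all $C\le t_0<t_1$, we obtain a \emph{safe zigzag} on $[t_0,t_1]$: it satisfies $f(X(t))\geq ct^{0.98}$ for all walls, and has at most $\nu\log(t'/t)+C$ turns in each subinterval $[t,t']$.

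\subsection{Clump Rate}

We first transfer the count of turns to an actual schedule.

\begin{lemma}\label{count}
For $s=0,\ldots,L$, let $P(s)=P(0)+\tilde A(s)-U(s)\in\mathbb{R}^S$, where $|\tilde A_i(s)-a_is|\le C_1s^{2/3}$. Suppose that $U$ counts departures from $U(0)=0$, at most one per step, and that departures from different lines are separated by at least $r$ steps without departures. Let $I_s=I_0+s-U_S(s)$, where $I_0\geq\sum_i|P_i(0)|$. If $f(P(s))\geq-I_s$ for all $s$ and all walls of $\cC$, then
\[
I_L\geq r\nu\log L-C,
\]
where $C$ may depend on $C_1$.
\end{lemma}

\begin{proof}
Let $s_0$ be the last $s\le L$ with $I_s\geq s^{0.01}$; note that $s=0$ qualifies. If the successive departures come from lines $j_1,j_2,\ldots$, put $X(u)=v_{j_1}+\cdots+v_{j_u}$ and interpolate linearly. For $s>s_0$ and $u=U_S(s)$, we have
\[
0\le s-u\le s^{0.01},\qquad P(s)=X(u)+O(s^{2/3}),
\]
and $X$ has at most $s^{0.01}$ turns before $u$. Lemma \ref{margin} thus applies on $[s_0+1,U_S(L)]$. By Lemma \ref{turns}, $X$ makes at least $\nu\log(L/(s_0+1))-C$ turns there. (This is trivial if $L\le C(s_0+1)$.) Each of them costs $r$ steps after time $s_0$, hence
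\[
I_L\geq s_0^{0.01}+r\nu\log\frac{L}{s_0+1}-C\geq r\nu\log L-C.\qedhere
\]
\end{proof}

Return to Section 1.2. For large $C_1$, with $\Pt$-probability at least $1-p_0/2$,
\begin{equation}\label{tube}
|A_i(s)-a_is|\le C_1s^{2/3},\qquad |A_i(T)-A_i(T-s)-a_is|\le C_1s^{2/3}
\end{equation}
for all $s\le T$ and $i\in S$. For the first inequality, sum Hoeffding's bound $2\exp(-cC_1^2s^{1/3})$ over $s$. If the second fails at $s$, then for some $u$ the arrivals in $(u,u+s]$ deviate, while $Z_{u+s}$ lies in a fixed interval of length $KB$. These arrivals are independent of $Z_u$, and the expected number of visits of $Z$ to any interval of length $KB$ is bounded. Summing over $u$ therefore costs only a constant factor.

Suppose that \eqref{tube} is true and the controller holds. Let $L=\lfloor T/2\rfloor\geq cb$. Apply Lemma \ref{count} backward in time, with $P(s)=y(T-s)$ restricted to $S$, with $I_s=\bar J-J_{T-s}$, and with the cone $\cC_1$. Its hypotheses are supplied by \eqref{T} and \eqref{hold}. We obtain
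\[
\bar J-J_{T-L}\geq r\nu_1\log b-C.
\]
This is impossible when $\bar J=r\nu_1\log b-C'$ with $C'$ large. By Lemma \ref{trial}, $b^{r\theta\nu_1}e^{-\gamma b}$ is unavoidable. Choosing $S$ with $k\geq2$ completes Theorem 1(c).

If $a_i\neq1$ for $i\in S$, apply Lemma \ref{count} forward as well, with $P(s)=Q(s)$, $I_s=J_s$ and the cone $\cC_0$:
\[
J_{T-L}\geq J_L\geq r\nu_0\log b-C.
\]
Adding the two inequalities shows in the same way that $b^\kappa e^{-\gamma b}$ is unavoidable. (The case $\kappa=0$ was settled in Section 1.2.) This is the lower bound in Theorem 2.

\section{Traffic Light: One Bottleneck}

Assume the hypotheses of Theorem 2. It remains to show that $\lambda_b=b^\kappa e^{-\gamma b}$ is attainable. Write $W=Q_S$, $|Q|=\sum_iQ_i$ and $\kappa_0=r\theta\nu_0$. A state is \emph{calm} if $|Q|\le b^{0.9}$. Whenever $W$ is not small, the controller will act as though the critical burst had begun, until the arrivals show otherwise. Large constants $x_0,\tau_0$ are chosen first, then a constant $C_*\geq1$, and finally $b$ is taken large.

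\subsection{Route}

From a calm state with $W=x>x_0$, we draw a deterministic route. Its coordinates in $S$ follow a zigzag. Each other coordinate grows at rate $a_i$. The route lasts at most $kb/\delta$, so by \eqref{rates} those other coordinates stay below $(1-c)b$. Fix a small $\varepsilon>0$.

\medskip\noindent\emph{First part.} Serve the longest line of $S$ for time $x/(2k)$. This reaches a point of depth at least $c$ in $\cC_0$, with $W=\delta t_1\asymp x$. Let $X^0$ be a safe zigzag for $\cC_0$ on $[t_1,\varepsilon b]$. Join the current point to $X^0(t_1)+\Gamma t_1v_*$, for a large constant $\Gamma$. Follow $X^0(t)+\Gamma t_1v_*$ up to a time $t\in[\varepsilon b/2,\varepsilon b]$ at which $X^0$ has depth at least $c$.

\medskip\noindent\emph{Last part.} Let $X^1$ be a safe zigzag for $\cC_1$ on $[\tau_0,\varepsilon b]$, and let $\tau_1\in[\varepsilon b/2,\varepsilon b]$ be a time of depth at least $c$. The free space in $S$ follows $X^1(\tau)$, with $\tau$ decreasing from $\tau_1$.

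\medskip\noindent\emph{Middle part.} The gap between these parts is $(b,\ldots,b)+O(\varepsilon b)$, a positive combination of the $v_j$. At both ends,
\begin{equation}\label{mid}
Q_j\geq cb\quad(j\in S),\qquad f_R(y)\geq cb\quad(R\neq S).
\end{equation}
At the first end, the second inequality holds for small $\varepsilon$ because uniqueness of $S$ gives $f_R(b,\ldots,b)=(|R|-k\beta_R)b\geq cb$. At the other end, it follows from the depth if $R\subset S$, and from the free space outside $S$ if not. By convexity, we can bridge the gap with a bounded number of turns while preserving \eqref{mid}, with a smaller $c$.

\medskip
Cut the route into \emph{legs}. In the first and middle parts, cut where $W=2x,4x,\ldots$; the \emph{scale} $d$ of a leg is its initial $W$. In the last part, a leg of scale $d$ runs from $\tau=d$ to $\tau=d/\Gamma_1$, and the route ends with the last complete leg. Such a leg serves line $j$ for a time
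\[
u_j\geq a_j(1-1/\Gamma_1)d-X^1_j(d)\geq\left[a_j(1-1/\Gamma_1)-(1-\beta_{S\setminus\{j\}})\delta\right]d\geq cd,
\]
by \eqref{rates}, if the constant $\Gamma_1$ is large.

Every leg has duration $O(d)$ and $O(1)$ turns. Along it, the line being served has length at least $cd^{0.98}$. In the first and middle parts, all $y_i$ and all $f_R(y)$ with $R\neq S$ are at least $cb$. In the last part they are at least $cd^{0.98}$, and those involving a line outside $S$ are at least $cb$.

\subsection{Controller}

An \emph{attempt} plays the legs in order. It rounds the green times to integers, and inserts $r$ red steps at the start and at each turn. It is \emph{aborted} as soon as the arrivals to some line $i$, counted from the start of the current leg, differ by more than $d^{0.9}$ from $a_i$ times the elapsed time. By the maximal form of Hoeffding's inequality, a given leg is aborted with $\Pt$-probability at most $C\exp(-cd^{0.8})$.

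In the first and middle parts the scales increase geometrically, so the accumulated distance from the route is $O(d^{0.9})$. In the last part we must correct it. Suppose that a leg begins with an error $z=O(d^{0.9})$ in the coordinates of $S$. Solve
\[
\sum_{j\in S}(u_j'-u_j)v_j=-z,
\]
and multiply all green times of line $j$ in this leg by $u_j'/u_j=1+O(d^{-0.1})$. This cancels the old error and adds no turn. The error in $S$ is thus $O(d^{0.9})$ throughout, with constants that do not accumulate. Outside $S$ it is $O(b^{0.9})$.

For large $x_0$ and $\tau_0$, these errors are smaller than the margins of the route. By induction on time, no green step of an attempt is wasted and no overflow occurs. All $f_R(y)$ remain nonnegative, hence
\[
V(y)=\theta y_S=\gamma b-\theta W .
\]
At an abort, Lemma \ref{rescue} applies with $w=y$. We have $\Theta\sqrt V\le C\sqrt b$ in the first and middle parts, and $\Theta\sqrt V\le Cd^{0.52}$ in the last.

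The controller works in \emph{rounds}, each beginning in a calm state.
\begin{itemize}
\item If $W\le x_0$, show red for $r$ steps and serve the longest line for $D_0$ steps, where $D_0$ is a constant. Perform a rescue if the resulting state is not calm.
\item If $W>x_0$, make an attempt. An abort in the first part at scale $d\le b^{0.8}$ is \emph{early}; after it, perform a rescue if the state is not calm. After any other abort, perform a rescue. If the route is completed, give up.
\end{itemize}
These rescues use $w=y$, and they end in calm states. Fix $0<\eta<\theta_*$, so that $\mu=\eta-\sum_i\Lambda_i(\eta)>0$, and take $D_0\geq\eta r/\mu$. Define
\[
\Phi(Q)=e^{\theta W}(1+W)^{-\kappa_0}+e^{\eta|Q|}.
\]
The \emph{charge} of a round is $1$ if it overflows or gives up, and is $C_*\lambda_b\Phi(Q')$ otherwise, where $Q'$ is its final state. We claim that
\begin{equation}\label{charge}
\EE(\text{charge})\le C_*\lambda_b\left(\Phi(Q)+C\right).
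\end{equation}

Consider a rescue first. It ends with $\Phi\le e^{C\sqrt V}$. For large $b$, we have $C_*\lambda_b\le e^{-V+\sqrt V}$ for all $0\le V\le\gamma b$. The expected charge from the start of a rescue is therefore at most
\begin{equation}\label{rc}
\exp\left(-V+C\Theta\sqrt V\right),
\end{equation}
with $C$ independent of $C_*$. After a round's initial $r+D_0$ steps, or after an early abort, we have $W=O(b^{0.8})$ and $V=\gamma b-\theta W$. If the state is not calm, then \eqref{rc} is at most $\lambda_be^{\eta|Q|}$. Calm or not, the expected charge from such a state is at most $C_*\lambda_b\Phi$.

Suppose that $W\le x_0$. After $r+D_0$ steps, the first term of $\Phi$ is bounded. So is the second, unless the longest line had at least $D_0$ cars. In that case its mean is multiplied by $e^{\eta r-\mu(r+D_0)}\le1$. This proves \eqref{charge}.

Suppose that $W=x>x_0$, and put $\Phi_0=e^{\theta x}(1+x)^{-\kappa_0}$. If the attempt has used $I$ red steps when it ends, then $W=x+Z+I$, and the likelihood ratio is $e^{\theta(x-W+I)}$. By the construction of the route,
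\[
I\le r\nu_0\log(d/x)+C
\]
in the first and middle parts, and $I\le r\nu_0\log(b/x)+r\nu_1\log b+C$ in the last. Changing measure gives, for a given leg of scale $d$,
\[
\EE\left[e^{\theta W};\text{abort in this leg}\right]\le
\begin{cases}C\Phi_0\,d^{\kappa_0}\exp(-cd^{0.8})&\text{first and middle parts,}\\ C\Phi_0\,b^{\kappa}\exp(-cd^{0.8})&\text{last part,}\end{cases}
\]
and $\EE[e^{\theta W};\text{completion}]\le C\Phi_0b^\kappa$. We now add up the ways in which the attempt can end.

\medskip\noindent\emph{Early aborts.} Here $W\asymp d$, so the first term of $\Phi$ has total mean at most
\[
C\Phi_0\sum_{d=x,2x,\ldots}\exp(-cd^{0.8})\le\Phi_0/2
\]
for large $x_0$. An abort at scale $d$ occurs at a time $\sigma\geq cd^{0.9}$, because arrivals are bounded. Since $I\le C\log d$, we have $\eta I\le\mu\sigma$. The martingale $\exp[\eta(\sum_iA_i(t)-t)+\mu t]$ then shows that the second term of $\Phi$ has total mean at most its initial value $e^{\eta|Q|}$. Early aborts thus contribute at most $C_*\lambda_b(\Phi_0/2+e^{\eta|Q|})$.

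\medskip\noindent\emph{Other aborts before the last part.} There are $O(\log b)$ such legs, all with $b^{0.8}<d\le Cb$. By \eqref{rc}, they contribute at most
\[
\Phi_0\,b^{C}\exp\left(-\gamma b+C\sqrt b-cb^{0.64}\right)\le\lambda_b\Phi_0 .
\]

\medskip\noindent\emph{Aborts in the last part.} By \eqref{rc}, these contribute at most
\[
C\lambda_b\Phi_0\sum_d\exp\left(Cd^{0.52}-cd^{0.8}\right)\le C\lambda_b\Phi_0 .
\]

\medskip\noindent\emph{Completion.} Here $\theta W\geq\gamma b-C$, so the probability is at most $C\lambda_b\Phi_0$.

\medskip
The constants in the last three cases do not depend on $C_*$. Choosing $C_*$ large proves \eqref{charge}. Summing \eqref{charge} over the first $n$ rounds gives
\[
\PP\{M_n>b\}\le C_*\lambda_b\left(\Phi(0)+Cn\right).
\]
From a state with all $y_i\geq H$, begin with a rescue having $w_i=H$. By \eqref{rc}, this adds at most $\frac14$ for large $H$. Hence $\lambda_b$ is attainable, and Theorem 2 is proved.

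\subsection{Explicit Constants}

Let $S=\{1,2\}$ and $a_1,a_2<1$, and write $\beta_i=\beta_{\{i\}}$. In $\cC_1$, the first coordinate lies between $\beta_1\delta t$ and $(1-\beta_2)\delta t$. A piece with velocity $v_1$ on $[t,t']$ therefore satisfies
\[
(1-a_1)(t'-t)\le(1-\beta_2)\delta t-\beta_1\delta t',
\]
equivalently
\[
\frac{t'}t\le\frac{a_2-\beta_2\delta}{1-a_1+\beta_1\delta}.
\]
Equality holds when the piece runs from wall to wall. The same applies to $v_2$, and to $\cC_0$ with $\beta_1=\beta_2=0$. Hence
\[
\kappa=\frac{2r\theta}{\log\rho(0,0)}+\frac{2r\theta}{\log\rho(\beta_1,\beta_2)},\qquad
\rho(\beta_1,\beta_2)=\prod_{i=1}^2\frac{a_i-\beta_i\delta}{1-a_i+\beta_i\delta}.
\]
For two Bernoulli lines with parameters $p_i=1-q_i$, the only bottleneck is $\{1,2\}$, and
\[
e^\theta=\frac{q_1q_2}{p_1p_2},\qquad a_1=q_2,\qquad a_2=q_1,\qquad\beta_1=\beta_2=0 .
\]
Thus $\rho=e^\theta$ and $\kappa=4r$. Taking $p_1=p_2$ gives \eqref{two}.

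For a sum of $m\geq2$ Bernoulli($p$) variables with $mp<1$, the positive root of $\Lambda(\alpha)=\alpha$ is $m\log s_m$, where
\[
1+s_m+\cdots+s_m^{m-1}=1/p .
\]
Consider $K$ Bernoulli($p$) lines, and let $S$ consist of them all. As $p\uparrow1/K$, we have $\beta_R\to0$ for every $R\neq S$, so $S$ is eventually the only bottleneck. With $s=s_K$, the common tilted mean $a$ satisfies $a\sum_{l=0}^{K-1}s^{-l}=1$.

Let $t_m$ be the end of the $m$th piece of a zigzag in $\cC_0$, with $t_m=1$ for $m\le0$. A line not served since time $t_{m-l}$ has length at least $a(t_m-t_{m-l})$ at time $t_m$. Summing over lines,
\[
(aK-1)t_m\geq a\sum_{l=0}^{K-1}(t_m-t_{m-l}),
\]
hence
\[
(1-a)t_m\le a\sum_{l=1}^{K-1}t_{m-l},
\]
hence $t_m\le s^{m+K}$ by induction. Therefore $\nu_1\geq\nu_0\geq1/\log s$.

Conversely, emptying the lines in cyclic order gives a zigzag that turns at the times $t=s^m$. Its coordinates there are $at(1-s^{-l})$ for $0\le l<K$. Any two of these make up at least a fraction $2/(K(K-1))$ of the total, and $\beta_R=0$ for single lines. So this zigzag lies in $\cC_1$ when $p$ is close to $1/K$. Then
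\[
\nu_0=\nu_1=\frac1{\log s},\qquad\theta=K\log s,\qquad\kappa=2Kr .
\]

Finally we locate two transitions. For three Bernoulli($p$) lines, pairs compete with the triple, and we compare $4\log s_2$ with $9\log s_3$. Since $s_2=s_3+s_3^2$, they tie exactly when
\[
s_3^5=(1+s_3)^4,\qquad p=0.0737\ldots
\]
At this value $\Delta_n\asymp\sqrt{\log n}$, while $\Delta_n\asymp\log\log n$ at every other $p<1/3$.

For two Binomial($2,p$) lines with $p<1/4$, we compare $2\log s_2$ with $8\log s_4$. Since $s_2=s_4+s_4^2+s_4^3$, they tie exactly when $s_4$ is the tribonacci constant:
\[
s_4^3=1+s_4+s_4^2,\qquad p=p_c=0.0803\ldots
\]
Thus $\Delta_n$ is bounded for $p<p_c$, is of order $\sqrt{\log n}$ at $p=p_c$, and is of order $\log\log n$ for $p>p_c$.

Several problems remain. We have not found the leading constant in Theorem 1(d), nor in Theorem 1(c) outside the setting of Theorem 2. For nested bottlenecks with unequal arrival laws, we have only Theorem 1(a). Unbounded arrivals, such as Poisson, are not covered by our proofs.

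\begin{thebibliography}{99}
\bibitem{Fi} S. Finch, Maximum queue length for traffic light with Bernoulli arrivals, arXiv:1802.04621.
\bibitem{FL} S. Finch and G. Louchard, Traffic light queues and the Poisson clumping heuristic, arXiv:1810.12058.
\bibitem{Al} D. Aldous, \emph{Probability Approximations via the Poisson Clumping Heuristic}, Springer, 1989.
\bibitem{BPT} D. Bertsimas, I. Ch. Paschalidis and J. N. Tsitsiklis, Asymptotic buffer overflow probabilities in multiclass multiplexers: an optimal control approach, \emph{IEEE Trans. Automat. Control} 43 (1998) 315--335.
\bibitem{DLW} P. Dupuis, K. Leder and H. Wang, On the large deviations properties of the weighted-serve-the-longest-queue policy, \emph{In and Out of Equilibrium 2}, Birkh\"auser, 2008.
\bibitem{LV} X. Lin and V. J. Venkataramanan, On the large-deviations optimality of scheduling policies minimizing the drift of a Lyapunov function, \emph{Proc. Allerton Conference}, 2009.
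\bibitem{SR} A. L. Stolyar and K. Ramanan, Largest weighted delay first scheduling: large deviations and optimality, \emph{Ann. Appl. Probab.} 11 (2001) 1--48.
\bibitem{LTX} H. Liang, C. Tang and Y. Xu, Finite-time queue peak laws in stochastic networks: logarithmic scaling after geometric thresholds, arXiv:2606.18218.
\bibitem{HR} M. Hofri and K. W. Ross, On the optimal control of two queues with server setup times and its analysis, \emph{SIAM J. Comput.} 16 (1987) 399--420.
\bibitem{LNT} Z. Liu, P. Nain and D. Towsley, On optimal polling policies, \emph{Queueing Systems} 11 (1992) 59--83.
\bibitem{RW} M. I. Reiman and L. M. Wein, Dynamic scheduling of a two-class queue with setups, \emph{Oper. Res.} 46 (1998) 532--547.
\bibitem{CW} G. L. Choudhury and W. Whitt, Computing distributions and moments in polling models by numerical transform inversion, \emph{Performance Evaluation} 25 (1996) 267--292.
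\bibitem{Du} N. G. Duffield, Exponents for the tails of distributions in some polling models, \emph{Queueing Systems} 26 (1997) 105--119.
\bibitem{FM} R. D. Foley and D. R. McDonald, Rare events in a polling system: rays and spirals, arXiv:2401.03576.
\bibitem{FFZ} M. Frolkova, S. Foss and B. Zwart, Random fluid limit of an overloaded polling model, arXiv:1301.4362.
\bibitem{Ig} D. L. Iglehart, Extreme values in the GI/G/1 queue, \emph{Ann. Math. Statist.} 43 (1972) 627--635.
\end{thebibliography}

\end{document}
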